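# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONVERGENCE OF HISTOGRAM DENSITY ESTIMATES IN REARRANGEMENT-INVARIANT NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f_n$ be the histogram of $n$ independent observations from a density $f$ on $R^d$, built on a nonrandom rectangular grid with cell volume $v_n$. The error is measured in any rearrangement-invariant Banach function norm for which indicators of sets of small measure have small norm. For every such norm, every $f$ and every sequence of grids, we show that convergence in probability, in mean and almost surely are equivalent, and we give an explicit necessary and sufficient condition. Convergence holds for all densities that are norm limits of bounded functions if and only if the cell sides tend to zero, $nv_n\to\infty$, and the norm of $\min\{\log(e/t),\log(e/v_n)\}$ on $(0,1)$ is $O(nv_n)$. Hence the conditions found by Chen and Zhao for $L_r$ remain sufficient for these densities exactly when $\log(e/t)$ has finite norm on $(0,1)$.

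*Key words:* consistency, density estimation, histogram, Orlicz norm, rearrangement-invariant norm.

---

Let $X_1,X_2,\ldots$ be independent observations with density $f$ on $R^d$, and let $f_n$ be an estimate of $f$ based on the first $n$ of them. Given a norm, put

$$m_n=\|f_n-f\|. \tag{1}$$

We ask when $m_n$ tends to zero in probability, in mean, or almost surely.

For the histogram, Abou-Jaoude [1] settled the case of $L_1$, and Chen and Zhao [7] that of $L_r$, $1\le r<\infty$. The conditions are that $f\in L_r$, that $n$ times the cell volume tends to infinity and, apart from exceptional densities, that the cells shrink. For kernel estimates see Devroye [8], Bai and Chen [3], and the risk bounds of Mason [12]. Sufficient conditions for data-dependent partitions, more general than the grids treated here, are due to Zhao, Krishnaiah and Chen [14] in $L_r$ and to Lugosi and Nobel [11] in $L_1$. Uniform convergence requires an extra factor $\log n$ in the bandwidth condition; see Bertrand-Retali [5] and Einmahl and Mason [9] for the kernel case. We know of no earlier criterion for the norms between these two regimes, such as the exponential Orlicz norms.

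This paper solves the problem for all rearrangement-invariant norms that do not dominate a multiple of the supremum norm. In general the condition on the grid depends on the density. We find it for each density, and we also find the exact condition under which one sequence of grids serves all densities that can be estimated at all.

Throughout, $\|\cdot\|$ is a rearrangement-invariant Banach function norm on $R^d$ in the sense of [4], with the value $+\infty$ allowed. It depends only on the decreasing rearrangement $g^*$ of $|g|$, and we use the same symbol for the corresponding norm on $(0,\infty)$. Let $\varphi(t)$ be the norm of the indicator of a set of measure $t$. **We assume that $\varphi(0+)=0$.** This covers $L_r$ for $1\le r<\infty$, the Lorentz spaces $L_{r,s}$ for $1<r<\infty$ and $1\le s\le\infty$, and every Orlicz space with a finite Young function. Write $\|g\|_1=\int|g|$, and for $0<\tau\le1$ put

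$$\|g\|_{[\tau]}=\|g^*I_{(0,\tau)}\|=\sup_{|B|\le\tau}\|gI_B\|,$$

where $|B|$ is Lebesgue measure and $I_B$ is the indicator of $B$.

A grid $G$ with origin $a$ and sides $h_1,\ldots,h_d>0$ consists of the cells $\prod_\nu[a_\nu+c_\nu h_\nu,\ a_\nu+(c_\nu+1)h_\nu)$, where the $c_\nu$ are integers. Its mesh is $\delta=\max_\nu h_\nu$ and its cell volume is $v=\prod_\nu h_\nu$. With $\lambda=nv$, the histogram is

$$f_{n,G}(x)=\lambda^{-1}\#\{l\le n: X_l\text{ lies in the cell containing }x\}. \tag{2}$$

Fix nonrandom grids $G_n$, with parameters $h_{\nu n},\delta_n,v_n,\lambda_n$, and let $f_n=f_{n,G_n}$. We often omit the subscript $n$ from the parameters. Define

$$\Psi(x,y)=\frac{x}{\log(e+x/y)}\quad(x\ge0,\ y>0),\qquad\Psi(x,0)=0. \tag{3}$$

Let $y_1\ge y_2\ge\cdots$ be the positive averages of $f$ over the cells of $G_n$, followed by zeros if there are only finitely many. Put

$$q_i=\sup_{j\ge i}\Psi\big(\lambda^{-1}\log(ej/i),\,y_j\big),\qquad Q_n(t)=q_{\lfloor t/v\rfloor+1}\quad(0<t<1). \tag{4}$$

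Finally, put

$$\ell_v(t)=1+\log^+\frac1{\max(t,v)}\quad(0<t<1),\qquad\Lambda(v)=\|\ell_v\|.$$

The functions $Q_n$ and $\ell_v$ are nonincreasing, and are taken to be zero for $t\ge1$.

**Theorem 1.** *Suppose that*

$$\lim_{\tau\to0}\|f\|_{[\tau]}=0, \tag{5}$$

$$\lim_{n\to\infty}\|Ef_n-f\|_1=0, \tag{6}$$

$$\lim_{n\to\infty}nv_n=\infty, \tag{7}$$

$$\lim_{n\to\infty}\|Q_n\|=0. \tag{8}$$

*Then*

$$\lim_{n\to\infty}Em_n^p=0\quad\text{for every }p>0, \tag{9}$$

$$\lim_{n\to\infty}m_n=0\quad\text{a.s.} \tag{10}$$

*Conversely, if $m_n\to0$ in probability, then (5)–(8) hold. Condition (6) follows from*

$$\lim_{n\to\infty}\delta_n=0, \tag{6'}$$

*and is equivalent to it unless $f$ is a step function in some coordinate. If $f$ is bounded, then (5) is automatic and (8) may be replaced by*

$$\lim_{n\to\infty}\big\|\Psi(\ell_{v_n}/\lambda_n,\,1)\big\|=0. \tag{8'}$$

Here $f$ is called a step function in the $\nu$-th coordinate if, for some $a$ and $h>0$, it agrees a.e. on each slab $\{a+ch\le x^{(\nu)}<a+(c+1)h\}$, $c$ an integer, with a function not depending on $x^{(\nu)}$. Condition (5) says that $f$ is a norm limit of bounded functions. In $L_r$ it means $f\in L_r$.

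**Theorem 2.** *In order that $m_n\to0$ in probability for every density satisfying (5), it is necessary and sufficient that (6′) and (7) hold and that*

$$\Lambda(v_n)=O(nv_n). \tag{11}$$

*Under these conditions, let $\mathcal G_n$ be the family of all grids with mesh at most $\delta_n$ and cell volume at least $v_n$. Then, for every density satisfying (5) and every $\varepsilon>0$,*

$$\sum_nP^*\Big(\sup_{G\in\mathcal G_n}\|f_{n,G}-f\|>\varepsilon\Big)<\infty, \tag{12}$$

*where $P^*$ is outer probability. In particular, the grid may be chosen from $\mathcal G_n$ after seeing the data.*

**Corollary 1.** *Conditions (6′) and (7) alone guarantee (9) and (10)*

*(a) for all densities satisfying (5), if and only if $\log(e/t)$ has finite norm on $(0,1)$;*

*(b) for all bounded densities, if and only if $\log(e/t)/\log(e+\log(e/t))$ has finite norm on $(0,1)$.*

The condition in (a) holds in $L_r$, which gives the theorem of [7], now with the uniformity (12). It also holds in the Lorentz spaces above. It holds in an Orlicz space exactly when the Young function grows at most exponentially. Faster growth produces two different thresholds.

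**Corollary 2.** *Take the Orlicz norm with Young function $\exp(u^\alpha)-1$, $\alpha>1$. Put $\beta=1-1/\alpha$ and assume (6′).*

*(a) The histogram converges for every density satisfying (5) if and only if*

$$\liminf_{n\to\infty}\frac{nv_n}{(\log n)^\beta}>0.$$

*(b) For any given bounded density, it converges if and only if*

$$\lim_{n\to\infty}\frac{nv_n\log\log n}{(\log n)^\beta}=\infty.$$

Part (A) below adapts to multinomial counts the principle, developed for independent variables by Montgomery-Smith [13] and Junge [10], that a symmetric norm of a random vector is governed by deterministic quantiles. The dyadic blocking in (E) and (G) is familiar from work such as [9]. Corollary 1 is reminiscent of the Kruglov property (see [2]), which we do not use.

**Proof.** We use the following facts from [4, Chapter 2].

- The norm is monotone, and $0\le g_k\uparrow g$ implies $\|g_k\|\uparrow\|g\|$.
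- If $\int_0^tg_1^*\le\int_0^tg_2^*$ for all $t$, then $\|g_1\|\le\|g_2\|$. Hence averaging over cells increases neither $\|\cdot\|$ nor $\|\cdot\|_{[\tau]}$.
- The function $\varphi(t)$ is nondecreasing and $\varphi(t)/t$ is nonincreasing.

Also $\|g^*(\cdot/k)\|\le k\|g\|$ for positive integers $k$, by the triangle inequality.

The function $g^*I_{[\tau,\infty)}$ is bounded by $\|g\|_1/\tau$ and has integral at most $\|g\|_1$. So the second fact gives

$$\|g\|\le\|g\|_{[\tau]}+\frac{\varphi(\tau)}{\tau}\|g\|_1,\qquad\int_B|g|\le\frac{|B|}{\varphi(|B|)}\|g\|\quad(0<|B|<\infty). \tag{13}$$

Write $Z_n=\|f_n\|_{[\tau]}$ and $b_n=\varphi(v_n)/\lambda_n$. By (13),

$$m_n\le Z_n+\|f\|_{[\tau]}+\frac{\varphi(\tau)}{\tau}\|f_n-f\|_1. \tag{14}$$

The function $\Psi$ is nondecreasing in each variable and homogeneous of degree one. Since $\Psi(x,y)/x$ is nonincreasing in $x$, it is subadditive in $x$. Multiplying either variable by $u\ge1$ multiplies $\Psi$ by at most $u$. Considering separately $x\ge e^\theta y$ and $x<e^\theta y$, we get

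$$\Psi(x,y)\le x,\qquad\Psi(x,y)\le x/\theta+e^\theta y\quad(\theta>0). \tag{15}$$

The letter $C$ stands for constants independent of $n$. There are nine parts, of which the first three collect estimates.

### (A). The mean and the tails of $Z_n$

We show that, for every density, every grid and $0<\tau\le1$,

$$EZ_n\le4\|f\|_{[\tau]}+34\|Q_n\|_{[\tau]}, \tag{16}$$

$$\|Q_n\|_{[\tau]}\le96\,EZ_n+2\varphi(\tau)/\lambda. \tag{17}$$

Cells of probability zero are a.s. empty and will be ignored. Let $N_j$ be the count of the cell with average $y_j$. Let $W=(f_n-4Ef_n)^+$, and let $W_j$ be its value on that cell.

Take a finite index set $J$ and numbers $x_j>0$, and put $\theta_j=\frac12\log(e+x_j/y_j)$. The multinomial generating function gives

$$E\exp\Big(\sum_J\theta_jN_j\Big)\le\exp\Big(\lambda\sum_Jy_je^{\theta_j}\Big).$$

Since $\sqrt{e+z}\le2+z$ for $z\ge0$,

$$\theta_j\big(4y_j+4\Psi(x_j,y_j)\big)\ge2y_j+2x_j\ge x_j+y_je^{\theta_j}.$$

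Markov's inequality therefore yields

$$P\big(W_j>4\Psi(x_j,y_j)\text{ for all }j\in J\big)\le\prod_Je^{-\lambda x_j}. \tag{18}$$

Fix $u\ge4$ and $i\ge1$, and take $x_j=u\lambda^{-1}\log(ej/i)$ for $j\ge i$. Then $\Psi(x_j,y_j)\le uq_i$, and

$$\sum_{j\ge i}e^{-\lambda x_j}=\sum_{j\ge i}\Big(\frac i{ej}\Big)^u\le2ie^{-u}.$$

Sum (18) over sets $J$ of size $i$. The probability that $W_j>4uq_i$ for at least $i$ indices $j\ge i$ is at most

$$(2ie^{-u})^i/i!\le(2e^{1-u})^i.$$

Now sum over $i$. With probability at least $1-4e^{1-u}$, for every $i$ there are at most $2(i-1)$ cells on which $W>4uq_i$. On this event $W^*(t)\le4uQ_n(t/2)$ for $0<t<1$, so

$$\|W\|_{[\tau]}\le8u\|Q_n\|_{[\tau]}.$$

Integration in $u$ gives $E\|W\|_{[\tau]}\le8(4+4e^{-3})\|Q_n\|_{[\tau]}$. As $f_n\le4Ef_n+W$, (16) follows.

For (17), fix $t\in(0,1)$, let $i=\lfloor t/v\rfloor+1$, and take $j\ge i$ with $y_j>0$. Put

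$$L=\log(ej/i),\qquad\mu=\lambda y_j,\qquad k=\Big\lfloor\frac{L}{2\log(e+L/\mu)}\Big\rfloor=\Big\lfloor\frac\lambda2\Psi(L/\lambda,y_j)\Big\rfloor.$$

We have $k\le n$. Indeed, if $j\le n^2$, then $k\le\frac12+\log n\le n$. If $j>n^2$, then $\mu\le n/j$ gives $L/\mu\ge\sqrt j$, and hence $k\le1$.

Suppose that $k\ge1$. Split the sample into $k$ blocks, each of size at least $n/(2k)$. A cell that receives a point from every block has count at least $k$. Using $1-e^{-z}\ge z/(1+z)$ and $2k\le L$, we obtain for every $l\le j$

$$P(N_l\ge k)\ge\big(1-e^{-\mu/(2k)}\big)^k\ge(1+2k/\mu)^{-k}\ge e^{-L/2}.$$

Thus $T=\#\{l\le j:N_l\ge k\}$ satisfies $ET\ge\sqrt{ij/e}\ge i/2$.

For $l\ne l'$, the probability $P(N_{l'}\ge k\mid N_l)$ is nonincreasing in $N_l$. The events counted by $T$ are therefore nonpositively correlated, and $\operatorname{Var}T\le ET$. By the Paley–Zygmund inequality,

$$P(T>i/4)\ge\frac{ET}{4(ET+1)}\ge\frac1{12}.$$

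When $T>i/4$ we have $f_n^*(t/4)\ge k/\lambda$. Consequently $k/\lambda\le12Ef_n^*(t/4)$, and this also holds for $k=0$. Taking the supremum over $j$ gives

$$Q_n(t)\le24\,Ef_n^*(t/4)+2/\lambda.$$

There are only finitely many possibilities for $f_n^*$, so (17) follows from the triangle inequality.

For the tails we use the inequality for self-bounding functions [6, Theorem 6.12]. Let $Y\ge0$ be a function of independent variables. Suppose there are functions $Y^{(l)}$, not involving the $l$-th variable, with $0\le Y-Y^{(l)}\le1$ and $\sum_l(Y-Y^{(l)})\le Y$. Then

$$Ee^{sY}\le\exp\{(e^s-1)EY\}\quad\text{for all real }s.$$

Write $f_n=\sum_l\xi_l$, where $\xi_l$ is $1/\lambda$ times the indicator of the cell of $X_l$, and put $Z^{(l)}=\|f_n-\xi_l\|_{[\tau]}$. Then $0\le Z_n-Z^{(l)}\le b_n$. The triangle inequality gives $\sum_lZ^{(l)}\ge(n-1)Z_n$. So the cited inequality applies to $Y=Z_n/b_n$. The choices $e^s=\varepsilon/EZ_n$ (when $\varepsilon>EZ_n$), $s=1$ and $s=-1$ give, for $\varepsilon,u>0$,

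$$P(Z_n\ge\varepsilon)\le(eEZ_n/\varepsilon)^{\varepsilon/b_n}, \tag{19}$$

$$P(Z_n>2EZ_n+ub_n)\le e^{-u},\qquad P(Z_n\le EZ_n/2)\le e^{-EZ_n/(8b_n)}. \tag{20}$$

### (B). Bounds for $Q_n$, and condition (8′)

Assume $\lambda\ge1$, and put $\rho(\lambda)=2(1+\log\lambda)/\lambda$, which decreases to zero. We claim that

$$Q_n(t)\le\Psi\big(\ell_v(t)/\lambda,\,(Ef_n)^*(t)\big)+\rho(\lambda),\qquad0<t<1. \tag{21}$$

Let $i=\lfloor t/v\rfloor+1$, $j\ge i$ and $s=jv$. Then

$$\log(ej/i)\le\ell_v(t)+\log^+s,\qquad y_j\le y_i=(Ef_n)^*(t),\qquad y_j\le1/s.$$

By subadditivity, it suffices to show that $\Psi(\lambda^{-1}\log^+s,1/s)\le\rho(\lambda)$. For $s\le e\lambda^2$ this follows from (15). For $s>e\lambda^2$ we have $s\log s/\lambda\ge\sqrt s$, so the left side is at most $2/\lambda$. This proves (21).

From (15), (21) and $\int\ell_v\le2$ we get

$$\|Q_n\|_1\le2/\lambda+\rho(\lambda), \tag{22}$$

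$$\|Q_n\|_{[\tau]}\le\frac{\Lambda(v)}{\theta\lambda}+e^\theta\|f\|_{[\tau]}+\rho(\lambda)\varphi(1)\qquad(\theta>0). \tag{23}$$

Let $D_n$ be the norm in (8′). If $f$ is bounded, (21) gives $\|Q_n\|\le CD_n+\rho(\lambda)\varphi(1)$. In the other direction, for any density satisfying (6), we show that

$$D_n\le C(\|Q_n\|+1/\lambda_n)\quad\text{for large }n. \tag{24}$$

Choose an integer $k$ with $|\{f>2/k\}|>2/k$. For large $n$, (6) gives $|\{Ef_n>1/k\}|>1/k$. Thus $y_j>1/k$ for $j=\lceil1/(kv)\rceil$.

If $t<1/k$ and $i=\lfloor t/v\rfloor+1$, then $i\le j$ and $iv\le2\max(t,v)$. Hence $\log(ej/i)\ge\ell_v(t)-\log(2k)$, and

$$\Psi(\ell_v(t)/\lambda,1)\le kQ_n(t)+\lambda^{-1}\log(2k).$$

The left side is nonincreasing, so its norm on $(0,1)$ is at most $k$ times its norm on $(0,1/k)$. This proves (24). In particular, for bounded $f$, conditions (8) and (8′) are equivalent under (6) and (7).

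### (C). The $L_1$ error, and condition (6′)

The facts in this part are essentially known [1, 7]. We prove them in the form we need.

Let $A_G$ denote averaging over the cells of $G$. It is an $L_1$ contraction. Approximating $f$ by continuous functions of compact support shows that $\|A_Gf-f\|_1\to0$ uniformly as the mesh of $G$ tends to zero. Thus (6′) implies (6).

Assume (6). The $\nu$-th marginal density of $Ef_n$ is at most $1/h_{\nu n}$ and converges in $L_1$ to a density. Hence $\delta_n$ is bounded. In particular, (6) and (7) imply $b_n\to0$.

If $h_{\nu n}\not\to0$, pass to a subsequence on which $h_{\nu n}\to h>0$ and the $\nu$-th coordinate of the origin, reduced modulo $h_{\nu n}$, tends to some $a$. Let $x^{(\nu)}$ range over a compact subinterval of $(a+ch,a+(c+1)h)$. There $Ef_n$ is eventually independent of $x^{(\nu)}$, and this property passes to the $L_1$ limit. So $f$ is a step function in that coordinate.

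Pointwise, $E|f_n-Ef_n|\le\min\{2Ef_n,(Ef_n/\lambda)^{1/2}\}$. For any cube $B$, the Cauchy–Schwarz inequality therefore gives

$$E\|f_n-f\|_1\le3\|Ef_n-f\|_1+(|B|/\lambda)^{1/2}+2\int_{B^c}f. \tag{25}$$

Changing one observation changes $\|f_n-f\|_1$ by at most $2/n$. By the bounded differences inequality [6, Theorem 6.2],

$$P\big(\|f_n-f\|_1>E\|f_n-f\|_1+\varepsilon\big)\le e^{-n\varepsilon^2/2}. \tag{26}$$

Thus (6) and (7) imply $\|f_n-f\|_1\to0$ a.s. Since this error is at most 2, all its moments tend to zero as well.

Conversely, suppose that $\|f_n-f\|_1\to0$ in probability. Then its mean tends to zero, which gives (6) and $E\|f_n-Ef_n\|_1\to0$. The empty cells alone contribute

$$E\|f_n-Ef_n\|_1\ge\int Ef_n\,(1-vEf_n)^n.$$

If $\lambda_n\le C$ along a subsequence, we may also assume that $Ef_n\to f$ a.e. along it. By Fatou's lemma, the lower limit of the right side is at least $\int fe^{-Cf}>0$. This contradiction proves (7).

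### (D). Sufficiency of (5)–(8) for (9)

By (8) and (16),

$$\limsup_nEZ_n\le4\|f\|_{[\tau]}. \tag{27}$$

For $p\ge1$, the first inequality in (20) gives $(EZ_n^p)^{1/p}\le2EZ_n+C_pb_n$. Since $b_n\to0$, (14) and part (C) yield

$$\limsup_n(Em_n^p)^{1/p}\le9\|f\|_{[\tau]}.$$

Letting $\tau\to0$ proves (9) for $p\ge1$, and hence for all $p>0$.

### (E). Sufficiency of (5)–(8) for (10)

We first show that, for large $n$,

$$b_n\le C\log\log n/\log n. \tag{28}$$

If $\lambda_n\ge\log n$, this holds because $v_n$ is bounded. Otherwise $H=\log(e/v_n)$ lies between $\frac12\log n$ and $1+\log n$. Since $\ell_v=H$ on $(0,v)$,

$$D_n\ge\varphi(v)\Psi(H/\lambda,1)=\frac{b_nH}{\log(e+H/\lambda)}.$$

The sequence $D_n$ is bounded by (24), so (28) follows.

Given $\varepsilon>0$, choose $\tau$ with $4e^2\|f\|_{[\tau]}<\varepsilon$. By (19), (27) and (28), there is $c>0$ such that, for large $n$,

$$P(Z_n\ge\varepsilon)\le\exp(-c\log n/\log\log n). \tag{29}$$

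This bound is not summable, but we shall need it only for a sparse set of $n$.

Suppose that the corresponding sides of two grids $G,G'$ differ by a factor of at most 2, and that $n\le n'\le2n$. The cell of $G$ containing $x$ is covered by the cells of $G'$ containing the points

$$x+(z_1h_1',\ldots,z_dh_d'),\qquad z\in\{-2,\ldots,2\}^d.$$

Also $n'v'\le2^{d+1}nv$. Thus $f_{n,G}$ is at most $2^{d+1}$ times a sum of $5^d$ translates of $f_{n',G'}$. Therefore

$$\|f_{n,G}\|_{[\tau]}\le2\cdot10^d\,\|f_{n',G'}\|_{[\tau]}. \tag{30}$$

Put two integers $n$ in the same class if they have the same values of

$$\lfloor\log_2n\rfloor,\ \lfloor\log_2h_{1n}\rfloor,\ \ldots,\ \lfloor\log_2h_{dn}\rfloor.$$

Call the largest member of each class its leader. Since $\delta_n$ is bounded and $v_n\ge1/n$ eventually, all sides lie between $1/(Cn)$ and $C$. Hence there are $O(k^d)$ leaders in $[2^k,2^{k+1})$, and (29) is summable over the leaders.

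By the Borel–Cantelli lemma, a.s. $Z_{n'}<\varepsilon$ for all sufficiently large leaders $n'$. By (30), $\limsup Z_n\le2\cdot10^d\varepsilon$ a.s. Now (14) and part (C) give

$$\limsup_nm_n\le(2\cdot10^d+1)\varepsilon\quad\text{a.s.}$$

Since $\varepsilon$ is arbitrary, (10) follows.

### (F). Necessity of (5)–(8)

Suppose that $m_n\to0$ in probability. Every realization of $f_n$ is bounded, so $f$ is a norm limit of bounded functions $g$. The inequality

$$\|f\|_{[\tau]}\le\|f-g\|+\varphi(\tau)\sup|g|$$

then gives (5).

Since $f_n$ and $f$ are densities, (13) shows that, for every cube $B$,

$$\|f_n-f\|_1=2\int(f-f_n)^+\le\frac{2|B|}{\varphi(|B|)}m_n+2\int_{B^c}f.$$

Hence the $L_1$ error tends to zero in probability. Part (C) gives (6), (7) and $b_n\to0$.

We have $Z_n\le\|f\|_{[\tau]}+m_n$. Suppose that $EZ_n\ge2\|f\|_{[\tau]}+2\eta$ along a subsequence, with $\eta>0$. The second inequality in (20) would then give $P(m_n>\eta)\to1$ along it, which is impossible. Therefore

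$$\limsup_nEZ_n\le2\|f\|_{[\tau]}.$$

By (13), (17) and (22),

$$\limsup_n\|Q_n\|\le192\|f\|_{[\tau]}.$$

Letting $\tau\to0$ proves (8), and completes the proof of Theorem 1.

### (G). Sufficiency of (6′), (7) and (11) for (12)

Let $f$ satisfy (5), and take $n$ so large that $\delta_n\le1\le\lambda_n$. The sides of every $G\in\mathcal G_n$ then lie in $[1/n,1]$.

Let $G^+$ be the grid with origin 0 whose sides are powers of 2 satisfying $h_\nu\le h_\nu^+<2h_\nu$. There are $O(\log^dn)$ such grids, and each has cell volume at least $v_n$. Since $\Lambda$ and $\rho$ are nonincreasing, (16) and (23) give

$$E\|f_{n,G^+}\|_{[\tau]}\le(4+34e^\theta)\|f\|_{[\tau]}+\frac{34\Lambda(v_n)}{\theta\lambda_n}+34\rho(\lambda_n)\varphi(1).$$

Given $\eta>0$, use (11) to choose $\theta$ large, and then use (5) to choose $\tau$ small. The right side is then at most $\eta$ for all large $n$.

The quantity $\varphi(v)/(nv)$ for $G^+$ is at most $b_n$. Since $\varphi(v_n)\log(e/v_n)\le\Lambda(v_n)$,

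$$b_n\log n\le\frac{\Lambda(v_n)}{\lambda_n}+\varphi(1)\frac{\log\lambda_n}{\lambda_n}\le C.$$

Given $\varepsilon>0$, we can therefore take $\eta$ so small that (19) gives

$$P\big(\|f_{n,G^+}\|_{[\tau]}\ge\varepsilon\big)\le n^{-2}$$

for all large $n$ and all $G^+$. We may also require $\|f\|_{[\tau]}\le\varepsilon$. By (30), outside events with summable probabilities,

$$\sup_{G\in\mathcal G_n}\|f_{n,G}\|_{[\tau]}\le2\cdot10^d\varepsilon.$$

In view of (14), it remains to prove (12) for the $L_1$ norm. Fix $\varepsilon>0$ anew, and an integer $R$ to be chosen below. Let $G^-$ be the grid with origin 0 whose sides are powers of 2 satisfying

$$h_\nu/(2R)<h_\nu^-\le h_\nu/R.$$

There are $O(\log^dn)$ such grids. Each has mesh at most $\delta_n$ and cell volume at least $v_n/(2R)^d$. By (25) and (26), outside events with summable probabilities, all of them satisfy $\|f_{n,G^-}-f\|_1\le\varepsilon$.

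Let $U$ be the union of the cells of $G^-$ that are not contained in one cell of $G$. An observation outside $U$ makes the same contribution to $f_{n,G}$ and to $A_Gf_{n,G^-}$. Thus

$$\|f_{n,G}-A_Gf_{n,G^-}\|_1\le2\int_Uf_{n,G^-}\le2\int_Uf+2\varepsilon,$$

and so

$$\|f_{n,G}-f\|_1\le2\int_Uf+3\varepsilon+\|A_Gf-f\|_1.$$

The last term tends to zero uniformly on $\mathcal G_n$. The set $U$ occupies at most a fraction $2d/R$ of each cell of $G$. Hence $|U\cap B|\le2d\,3^d|B|/R$ for every cube $B$ of side at least 1. Choosing first $B$ and then $R$, depending only on $f$ and $\varepsilon$, makes $\int_Uf\le\varepsilon$ for all $G\in\mathcal G_n$. This proves (12). Since $G_n\in\mathcal G_n$, it also proves sufficiency in Theorem 2.

### (H). Necessity of (6′), (7) and (11)

Theorem 1, applied to the standard normal density, gives (6′) and (7). Suppose that $M_n=\Lambda(v_n)/\lambda_n$ is unbounded. We construct a density that satisfies (5) but not (8).

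Put $\varepsilon_k=2^{-k}\varphi(1)$. Since $\Psi(x,y)\to\infty$ as $x\to\infty$ for fixed $y>0$, we can choose $n_1<n_2<\cdots$ with

$$v_{n_k}\le\tfrac12,\qquad\Psi(M_{n_k},\varepsilon_k)\ge1.$$

For $n=n_k$, select $\lfloor1/v\rfloor$ cells of $G_n$. Let $g_k$ equal $\varepsilon_k\log(e/(jv))/\Lambda(v)$ on the $j$-th selected cell, and zero elsewhere. Then $g_k^*\le\varepsilon_k\ell_v/\Lambda(v)$, so $\|g_k\|\le\varepsilon_k$. The support of $g_k$ has measure at most 1, so (13) gives $\int g_k\le2^{-k}$. Therefore

$$f=\sum_kg_k+\Big(1-\sum_k\int g_k\Big)I_{[0,1]^d}$$

is a density. It is a norm limit of bounded functions, and so satisfies (5). For $n=n_k$, its ordered cell averages obey

$$y_j\ge\varepsilon_k\log(e/(jv))/\Lambda(v),\qquad j\le1/v.$$

Take $t<1/2$ and $i=\lfloor t/v\rfloor+1$, so that $iv\le1$. Put $w=\log(1/(iv))$ and $j=\lfloor\sqrt{i/v}\rfloor$. Then $i\le j\le1/v$, and

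$$\log(ej/i)\ge1-\log2+\frac w2,\qquad\log\frac e{jv}\ge1+\frac w2,\qquad\ell_v(t)\le1+\log2+w.$$

Each of the first two quantities is thus at least $\ell_v(t)/6$. By monotonicity and homogeneity of $\Psi$,

$$Q_n(t)\ge\frac{\ell_v(t)}{6\Lambda(v)}\Psi(M_n,\varepsilon_k)\ge\frac{\ell_v(t)}{6\Lambda(v)}.$$

Since $\|\ell_vI_{(0,1/2)}\|\ge\Lambda(v)/2$, we obtain $\|Q_{n_k}\|\ge1/12$ for all $k$. By Theorem 1, $m_n$ does not tend to zero in probability for this density. Theorem 2 is proved.

### (I). Proof of the corollaries

Put $\Lambda_0(v)=\|\Psi(\ell_v,1)\|$. As $v\downarrow0$, the quantities $\Lambda(v)$ and $\Lambda_0(v)$ increase to the norms in Corollary 1(a) and (b), respectively. For $\lambda\ge1$,

$$\log(e+x/\lambda)\le\log(e+x)\le(1+\log\lambda)\log(e+x/\lambda).$$

Hence

$$\Lambda_0(v)/\lambda\le D_n\le(1+\log\lambda)\Lambda_0(v)/\lambda.$$

If the relevant limiting norm is finite, then (7) implies (11) in case (a), and (8′) in case (b).

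If it is infinite, let $\Gamma$ denote $\Lambda$ or $\Lambda_0$ accordingly. Take cubic grids with

$$nv_n=\min\{n^{1/2},\ \Gamma(n^{-1/2})^{1/2}\}.$$

They satisfy (6′) and (7), while $\Gamma(v_n)\ge\Gamma(n^{-1/2})\ge\lambda_n^2$. So (11), respectively (8′), fails. This proves Corollary 1.

For the Luxemburg norm in Corollary 2, $\varphi(t)=\log^{-1/\alpha}(1+1/t)$, and $\log^{1/\alpha}(e/t)$ has finite norm on $(0,1)$. Hence, for nonnegative nonincreasing $g$ supported in $(0,1)$,

$$\|g\|\asymp\sup_{0<t<1}\frac{g(t)}{\log^{1/\alpha}(e/t)},$$

where $\asymp$ means equality up to factors depending only on $\alpha$. Each condition in the corollary implies (7), so we may assume (7). With $H=\log(e/v)$, we get $\Lambda(v)\asymp H^\beta$. Since $\log n=H-1+\log\lambda$, condition (11) is equivalent to $(\log n)^\beta=O(\lambda_n)$. This proves (a).

For $1\le x\le H$ we have $\log(e+H/\lambda)\le(1+\log(H/x))\log(e+x/\lambda)$. Therefore

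$$D_n\asymp\sup_{1\le x\le H}\frac{x^\beta}{\lambda\log(e+x/\lambda)}\asymp\frac{H^\beta}{\lambda\log(e+H/\lambda)}.$$

Put $\gamma=(1+\beta)/2$. Along those $n$ for which $\lambda_n\ge(\log n)^\gamma$, both $D_n$ and $(\log n)^\beta/(\lambda_n\log\log n)$ tend to zero. Along the remaining $n$ these two quantities are comparable, because $H\asymp\log n$ and $\log(e+H/\lambda)\asymp\log\log n$. This proves (b). ∎

**Remark 1.** For $d\ge2$, the exceptional class for (6′) must be larger than the class of grid step functions stated in [7], where the proof is written for $d=1$. Take $f(x^{(1)},x^{(2)})=I_{[0,1)}(x^{(1)})g(x^{(2)})$ with $g$ a normal density, origin 0, $h_{1n}=1$ and $h_{2n}=n^{-1/2}$. The error in $L_r$ equals that of a consistent one-dimensional histogram, although the mesh does not tend to zero.

**Remark 2.** The criterion carries over to the kernel estimate $\hat f_n$ with bandwidth $h_n\to0$, provided the kernel is a bounded density with compact support that is bounded away from zero near the origin. Let $f_n$ be the histogram on cubes of side $h_n$. Covering cubes by translates, as for (30), bounds each of $f_n,\hat f_n$ by a constant times a sum of a fixed number of translates of the other. Hence

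$$C^{-1}Z_n\le\|\hat f_n\|_{[\tau]}\le CZ_n,$$

with $C$ independent of $\tau$ and of the sample. By [8], $nh_n^d\to\infty$ is necessary for $L_1$ convergence of $\hat f_n$ in probability and sufficient for its a.s. $L_1$ convergence. Inequality (14) and the first two paragraphs of (F) apply to both estimates. It follows that (5), (7) and (8) are necessary for $\|\hat f_n-f\|\to0$ in probability, and sufficient for this convergence almost surely and in every mean.
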